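# ROBUSTNESS VERSUS MINIMUM DISTANCE: THE PRICE OF ONE DISPARITY FOR ALL SUBMODELS OF A NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

A minimum distance method gives one score to each parameter value and fits any submodel by minimizing that score. It is shown that this structure by itself limits robustness. The data are $n$ observations from a $p$-variate normal distribution with identity covariance. A fraction $\varepsilon$ of them may be replaced after the sample is seen, where $C(\log n/n)^{1/2}\le\varepsilon\le 1/C$. For every scoring criterion there are two means, separated by at least a constant multiple of $R$, whose ranking can be reversed with high probability. Here

$$R^2=\varepsilon^2\log\Big(e+\frac{p}{n\varepsilon^2}\Big)+\varepsilon\min\Big\{\frac pn,\sqrt{\frac pn}\Big\}.$$

This order is attained in every dimension. A rule designed for the two given means needs only a separation of order $\varepsilon$, so a single criterion can match it if and only if $p=O(n\varepsilon^2)$. The lower bound also applies to confidence sets based on disparity differences in a least favorable one-parameter linear model. For $p\le n$, the optimal order is attained by a criterion that, on uncontaminated data, reproduces maximum likelihood in all submodels with probability at least $1-n^{-2}$.

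*Key words and phrases.* Efficiency, robustness, minimum distance, disparity difference test, high dimension, Condorcet cycle.

## 1. Introduction

Lindsay (1994) made the case for estimators with three properties: efficiency at the model, resistance to contamination, and definition by the minimum of a distance. The first two had been regarded as rivals. Following Beran (1977), he showed how they can coexist. The third served as a tool. It selects among roots, supports the breakdown analysis and supplies an analogue of the likelihood ratio test. The purpose of this paper is to find out what the third property costs.

A distance is convenient because it does not depend on the submodel being fitted. One function of the data and the parameter serves for every hypothesis, as the likelihood does. This is true of the smoothed disparities of Basu and Lindsay (1994), the divergences of Basu, Harris, Hjort and Jones (1998), the metrics of Donoho and Liu (1988), and the usual robust losses and depth functions. Optimality has been studied within classes of such functions [e.g., Roy, Basu, Ghosh and Basu (2026)]. We consider all of them at once, including any that might be designed specially for the normal model.

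A second tradition builds estimators from robust tests between pairs of candidates [Birgé (2006), Chen, Gao and Ren (2016), Baraud, Birgé and Sart (2017)]. Their accuracy depends on the size of the submodel, and not on the dimension of the space around it. We show that no single distance has this property, and we determine the order of the shortfall. The obstruction is that any scoring of parameter values is transitive, whereas robust pairwise comparisons can run in cycles.

The closest earlier results concern other tasks. Iverson, Kamath, Mouzakis and Smith (2026) show that replacements can move an accurate estimator of the whole mean by order $\varepsilon+(\varepsilon p/n)^{1/2}$. The direction of that movement may depend on the sample, so their bound does not give an error in a submodel fixed in advance. Canonne, Hopkins, Li, Liu and Narayanan (2023) obtain the term $\varepsilon^{1/2}(p/n)^{1/4}$, up to logarithms, for testing one mean against all others. A criterion need not solve that problem, and for $p$ well below $n$ our rate is smaller. For general distributions, Haghtalab, Musco and Waggoner (2019) and Aiyer, Mansour, Moran and Shao (2026) study the limitations of local losses and of the logarithmic score. Our lower bound places no structural condition on the score.

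We now fix notation. Under $P_\beta$, the sample $X=(X_1,\dots,X_n)$ consists of independent $N(\beta,I_p)$ vectors. For two samples, $\operatorname{dist}(x,y)$ is the number of indices at which they differ. We observe some $y$ with $\operatorname{dist}(X,y)\le s$, which is the replacement scheme of Donoho and Huber (1983). Put

$$\varepsilon=s/n,\qquad L=\log n,\qquad \gamma=\min\{p/n,(p/n)^{1/2}\}.$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

EXAMPLE 1. Let $p=n$, and suppose $\beta$ lies on a known line with direction $v$. The median of the projections on $v$ has contamination bias of order $\varepsilon$. Now put $s$ observations at $\varepsilon^{-1/2}$ standard deviations along $v$. On the line they are gross outliers, and they move the mean by $\varepsilon^{1/2}$. Yet their total displacement is $(sp)^{1/2}$, which is the ordinary length of the sum of any $s$ centered observations. Every group of $s$ points is this extreme in some direction. This suggests that a distance which is not told $v$ cannot know which group to discount. The theorems below turn the suggestion into a proof.

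Section 2 states the main result. The lower bound occupies Sections 3 to 5, and Section 6 constructs criteria that attain it.

## 2. Criteria and their resolution

DEFINITION 1. A *criterion* is a Borel function $\rho(y,\beta)$ with values in $[-\infty,\infty]$. It may depend on $n$, $p$ and $s$. We say that $\beta'$ *can be forced* against $\beta$ if $\rho(y,\beta')\le\rho(y,\beta)$ for some $y$ with $\operatorname{dist}(X,y)\le s$. The *resolution* of $\rho$ is

$$\operatorname{Res}(\rho)=\sup\big\{|\beta'-\beta|:\ P_\beta(\beta'\text{ can be forced against }\beta)\ge\tfrac12\big\}.$$

ASSUMPTION 2. *It is assumed that $n\ge2$ and $C_0(L/n)^{1/2}\le\varepsilon\le1/C_0$, where $C_0$ is a sufficiently large absolute constant.*

This assumption is in force throughout. It implies that $n$ is large.

THEOREM 3. *Under Assumption 2, for every $p\ge1$,*

$$cR\le\inf_\rho\operatorname{Res}(\rho)\le CR,\qquad R^2=\varepsilon^2\log\Big(e+\frac p{n\varepsilon^2}\Big)+\varepsilon\gamma .$$

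PROOF. The lower bound is Theorem 4 with $\kappa=0$. The upper bound follows from Theorems 12 and 13. □

The four regimes are shown in Table 1. For comparison, suppose we project the data on the line through two given means and choose the one nearer the median. That rule succeeds at separation $C\varepsilon$, whatever $p$ may be. A single criterion does as well only if $(p/n)^{1/2}=O(\varepsilon)$, that is, only if the entire mean vector can already be estimated to order $\varepsilon$.

TABLE 1. *The best possible resolution*

| Dimension | Order of $R$ |
|---|---|
| $p\le n\varepsilon^2$ | $\varepsilon$ |
| $n\varepsilon^2\le p\le s\log(1/\varepsilon)$ | $\varepsilon\{\log(e+p/(n\varepsilon^2))\}^{1/2}$ |
| $s\log(1/\varepsilon)\le p\le n$ | $(\varepsilon p/n)^{1/2}$ |
| $p\ge n$ | $\varepsilon^{1/2}(p/n)^{1/4}$ |

REMARK A. The lower bound uses only the fact that $\rho(y,\cdot)$ ranks parameter values measurably and transitively. Breaking ties by a further ranking therefore does not help. The bound also covers every measurable method for finite models with the following property: when its estimate lies in a submodel, the submodel yields the same estimate. Applying this property to three-point models shows that the pairwise choices are transitive.

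## 3. The lower bound

THEOREM 4. *Let Assumption 2 hold, let $\rho$ be any criterion and let $\kappa\in\{0,1\}$. There are $\beta,D\in\mathbb R^p$ with $|D|\ge cR$ such that, with $P_\beta$-probability at least $1-e^{-n\varepsilon^2/5}$, the sample $X$ is within $s$ replacements of*

$$F(\beta,D)=\{y:\ \rho(y,\beta+(\kappa+1)D)\le\rho(y,\beta+\kappa D)\}.$$

The proof is completed at the end of Section 5. We first record what the theorem says about regular one-parameter problems.

COROLLARY 5. *Under Assumption 2, each of the following holds for some true value $\beta$ and some line through it, with unit direction $v$. In each case the stated outcome can be produced by $s$ replacements with probability at least $1-e^{-n\varepsilon^2/5}$.*

(i) *For any criterion, every set of the form $\{\beta'\text{ on the line}:\rho(y,\beta')\le t\}$ either misses $\beta$ or has diameter at least $cR$.*

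(ii) *If $\rho(y,\cdot)$ is finite and convex, its infimum over the line equals its infimum over the points of the line at distance at least $cR$ from $\beta$.*

(iii) *For any estimator $T$ of the whole mean, $\langle T(y)-\beta,v\rangle\ge cR$.*

PROOF. For (i), take $\kappa=0$. A set of this form that contains $\beta$ also contains $\beta+D$. For (ii), take $\kappa=1$. The convex function $t\mapsto\rho(y,\beta+tD)$ is then nonincreasing on $(-\infty,1]$. For (iii), take $\kappa=0$ and $\rho(y,\beta)=|T(y)-\beta|^2$. □

Part (i) applies to confidence sets obtained by inverting a disparity difference test [Lindsay (1994), Section 5]. The critical value may depend on both the data and the line.

We now fix $\rho$ and $\kappa$, and set $\delta=c_0\varepsilon$ for a small absolute constant $c_0$. Taking $C_0\ge c_0^{-2}$ gives

$$(L/n)^{1/2}\le c_0\delta. \tag{1}$$

In Propositions 8 and 9 and their proofs, the constants $c$, $C$ and those implied by $O(\cdot)$ do not depend on $c_0$ or $C_0$.

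Call $(\beta,D)$ *vulnerable* if

$$P_\beta\{\operatorname{dist}(X,F(\beta,D))\le s/3\}\ge e^{-n\varepsilon^2/5}.$$

For small $c_0$, any lower bound of the form $e^{-Cn\delta^2}$ suffices. Distances to Borel sets are universally measurable, so these probabilities are defined.

LEMMA 6. *A vulnerable pair satisfies the probability statement of Theorem 4.*

PROOF. Changing one observation changes $f=\operatorname{dist}(X,F)$ by at most 1. By McDiarmid (1989), each tail of $f-Ef$ beyond $t$ has probability at most $e^{-2t^2/n}$. Since $2/9>1/5$, the lower tail gives $Ef\le2s/3$. The upper tail then gives $P(f>s)\le e^{-2n\varepsilon^2/9}$. □

LEMMA 7. *Let $\mu$ be uniform on a ball in $\mathbb R^p$ and independent of a random element $\omega$, and let $h(\omega)$ be a random vector. As the radius tends to infinity, the total variation distance between the laws of $(\mu+h(\omega),\omega)$ and $(\mu,\omega)$ tends to zero.*

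PROOF. This holds for each fixed $\omega$. Apply dominated convergence. □

We shall also use the Cauchy–Schwarz inequality in the form

$$Q(E)\ge P(E)^2\Big/\int(dP/dQ)^2\,dQ. \tag{2}$$

## 4. Short cycles: the logarithmic term

Three parameter values cannot each be strictly preferred to the next. We construct data for which robustness demands exactly this. The data are nonnormal in one plane, which is hidden among $p$ dimensions. Concealment by a random direction, with its second moment calculation, is a standard device [e.g., Diakonikolas, Kane and Stewart (2017)]. The cycle is that of Condorcet's voting paradox [see Arrow (1951)].

PROPOSITION 8. *Let $\Lambda=\min\{p/(n\varepsilon^2),1/\varepsilon\}$. There is a vulnerable pair with $|D|^2\ge c\delta^2\log(e+\Lambda)$.*

PROOF. Suppose first that $\Lambda<e^8$. Take two points at distance $\delta$ and sample from the first. One of the two weak orderings of their scores has probability at least $1/2$. Choose $\beta$ and $D$, with $|D|=\delta$, so that this event is $F(\beta,D)$. Then $\beta$ is within $2\delta$ of the first point, and (2) gives $P_\beta(F)\ge e^{-4n\delta^2}/4$.

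Now let $\Lambda\ge e^8$, which implies $p\ge3$. Put

$$t=(\tfrac18\log\Lambda)^{1/2},\qquad \Delta=\delta t,\qquad b=(\kappa+\tfrac12)\Delta .$$

Then $\Delta^2e^{t^2}\le\delta^2\Lambda^{1/4}\le\delta$.

*Step 1: a distribution in the plane.* Let $a_1,a_2,a_3$ be the vertices of an equilateral triangle centered at the origin, with $a_{j+1}-a_j=\Delta v_j$ and $|v_j|=1$. Indices are taken modulo 3. The points $o_j=a_j-\kappa\Delta v_j$ satisfy $\langle o_j,v_j\rangle=-b$ and $|o_j|\le2\Delta$.

With $H_k$ the Hermite polynomials and sums taken over odd $k\ge3$, define

$$h(x)=e^{-t^2/2}\frac{\sinh tx}{t}=x+\sum\frac{t^{k-1}H_k(x)}{k!},\qquad q(x)=\sum\frac{t^{k-1}H_k(x)}{k!\,(1-2^{1-k})}.$$

Under the standard normal measure, $\|h\|_1\le1/t$ and $\|q\|_2\le\frac43\|h\|_2\le\frac43e^{t^2/2}$.

Let $g_0(z)=b\sum_jq(\langle z,v_j\rangle)$. For $Z\sim N(0,I_2)$, distinct projections $\langle Z,v_j\rangle$ have correlation $-1/2$. Conditioning on one of them multiplies $H_k$ of another by $(-1/2)^k$. Hence

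$$E[g_0(Z)\mid\langle Z,v_j\rangle=x]=-bx+bh(x),\qquad \|g_0\|_2^2\le C\delta^2\Lambda^{1/4}.$$

Let $g$ be $g_0$ truncated to $[-1,1]$. It is odd, so $1+g$ is a probability density with respect to $N(0,I_2)$. Call its law $\nu$.

We have $\|g-g_0\|_1\le\|g_0\|_2^2\le C\delta$ and $b\|h\|_1\le C\delta$. The density of $N(-b,1)$ with respect to $N(0,1)$ is $1-bx+O(b^2)$ in $L_2$. Thus, for each $j$, the projection of $\nu$ on $v_j$ is within $C\delta$ in total variation of $N(\langle o_j,v_j\rangle,1)$.

*Step 2: correcting one margin.* Fix $j$. The density of $\nu$ with respect to $N(o_j,I_2)$ is $f=(1+g)\ell$, where $\ell=dN(0,I_2)/dN(o_j,I_2)$. Since $|g|\le1$ and $\ell\le2+2(\ell-1)^2$,

$$\int(f-1)^2\,dN(o_j,I_2)\le C\Delta^2+2\int g^2\ell\,dN(0,I_2)\le C\delta^2\Lambda^{1/4}.$$

Use coordinates $(x_1,x_2)$ with origin $o_j$ and first axis $v_j$, and take expectations and norms under $N(o_j,I_2)$. Put

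$$f_1=E[f\mid x_1],\qquad \tilde f=1+\frac{f-f_1}{\max(1,f_1)}.$$

Then $\tilde f$ is a density, and

$$E[\tilde f\mid x_1]=1,\qquad\|\tilde f-f\|_1=\|f_1-1\|_1\le C\delta,\qquad \chi:=\|\tilde f-1\|_2^2\le C\delta^2\Lambda^{1/4}. \tag{3}$$

*Step 3: the cycle.* Draw $n$ observations from $\nu\otimes N(0,I_{p-2})$. Apply the map $z\mapsto\mu+Oz$ to them and to the triangle, where $O$ is a uniformly random orthogonal matrix and $\mu$ is uniform on a large ball. Call the resulting sample $Y$.

The criterion cannot increase strictly along all three edges. So for some $j$,

$$P\{Y\in F(\beta,D)\}\ge\tfrac13,\qquad\text{where }\beta=\mu+Oo_j,\quad D=\Delta Ov_j .$$

By Lemma 7 we may treat $\beta$ as independent of $O$ and of the original observations, at an arbitrarily small cost in probability. We may then fix values of $\beta$ and $D$ for which the conditional probability is at least $0.3$.

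Write $v=D/|D|$. The conditional law of the sample is now as follows. Draw $u$ uniformly from the unit sphere of $v^\perp$. Then draw the $Y_i-\beta$ independently with density $f(\langle z,v\rangle,\langle z,u\rangle)$ relative to $N(0,I_p)$.

By (3), replacing $f$ with $\tilde f$ changes at most $C\delta n$ observations on average, under a maximal coupling. By Markov's inequality, if $c_0$ is small, the modified sample is within $s/3$ replacements of $F(\beta,D)$ with probability at least $0.2$.

*Step 4: comparison with the model.* Let $u'$ be an independent copy of $u$. Given $\langle Z,v\rangle$, the function $\tilde f-1$ has mean zero. Its Hermite expansion in the second variable therefore gives, for $Z\sim N(0,I_p)$,

$$E\big[\tilde f(\langle Z,v\rangle,\langle Z,u\rangle)\,\tilde f(\langle Z,v\rangle,\langle Z,u'\rangle)\mid u,u'\big]\le1+\chi|\langle u,u'\rangle|.$$

The likelihood ratio of the modified sample with respect to $P_\beta$ thus has second moment at most

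$$E\,e^{n\chi|\langle u,u'\rangle|}\le2\exp\frac{n^2\chi^2}{2(p-1)}\le e^{Cn\delta^2}.$$

The last inequality uses (3) and $n\delta^2/p\le1/\Lambda$. By (2), the pair is vulnerable. □

## 5. Long cycles: the dimension term

The outliers in Example 1 lie too far out to be hidden in the tails of a normal distribution. To use them we need a much longer cycle, in which the observations take turns at being the outliers.

PROPOSITION 9. *If $p\ge s$, there is a vulnerable pair with $|D|^2\ge c\delta\gamma$.*

### 5.1. A stationary motion of the parameter

Consider the following move from a point $w\in\mathbb R$. With probability $\delta$, *refresh*: draw a new standard normal value $w'$. Otherwise, move to $w'=w+\delta$ with probability $\min\{1,\phi(w+\delta)/\phi(w)\}$, and reflect to $w'=-w$ in the remaining case. Here $\phi$ is the standard normal density. This is a variant of the guided walk of Gustafson (1998).

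The move preserves $N(0,1)$. Indeed, without a refresh the density of $w'$ at $x$ is

$$\min\{\phi(x-\delta),\phi(x)\}+\big[\phi(x)-\min\{\phi(x),\phi(x-\delta)\}\big]=\phi(x).$$

Call a refresh or a reflection a *jump*. Given $w$, a reflection has probability at most $\delta(|w|+\delta)$.

From now on, $w,w'\in\mathbb R^n$ describe one step of $n$ independent stationary copies of this chain. Let $S$ be the set of coordinates that jump, let $A$ be its complement, and let $m=|A|$. Put

$$g=w-w',\qquad b=g+\delta\mathbf 1,\qquad \lambda=Eg_1^2.$$

The vector $b$ vanishes on $A$. Stationarity and the bound on reflections give

$$P(i\in S)\le2\delta,\qquad Eb_i=\delta,\qquad Ew_ig_i=-Ew_i'g_i=\lambda/2,\qquad\lambda\le9\delta. \tag{4}$$

Let $G_1,\dots,G_n$ and $N$ be independent $N(0,I_p)$ vectors, independent of the chain. Let $W$ be the $n\times p$ matrix with rows $W_i=G_i-\bar G$. Define

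$$a=\frac1{100\sqrt{n(n+p)}},\qquad B=\Big(\frac{I}{2n}-a^2W^{T}W\Big)_+^{1/2},\qquad \eta=\frac{2a\,b_*}{1+2\kappa}-a^2n^2\lambda .$$

The subscript $+$ replaces negative eigenvalues by zero, and $b_*$ is $\sum b_i$ truncated to $[0.9n\delta,1.1n\delta]$. Note that $c\gamma\le ap\le\gamma$ and $0.5\,an\delta\le\eta\le2.2\,an\delta$. For fixed $\kappa$, any two possible values of $\eta$ are within a factor of 2.

Given all these variables, let $\zeta$ and $\zeta'$ be jointly normal $N(0,I_p)$ vectors with cross-covariance $(1-\eta)I_p$. Finally, put

$$\xi=aW^Tw+BN+\frac{\zeta}{\sqrt{2n}},\qquad \xi'=aW^Tw'+BN+\frac{\zeta'}{\sqrt{2n}}.$$

The essential point is that $W^T\mathbf 1=0$. The common drift of the weights therefore has no effect, and

$$D:=\xi-\xi'=aW^Tb+\frac{\zeta-\zeta'}{\sqrt{2n}} \tag{5}$$

involves only the rows of $W$ that belong to $S$.

LEMMA 10. *Let $\mu$ be independent of the variables above, and put $Y_i=\mu+W_i$. Then*

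$$P\{\rho(Y,\mu-\xi')\le\rho(Y,\mu-\xi)\}\ge3/n.$$

PROOF. Run the chain for $J=3\lceil\delta^{-1}\log(4n)\rceil$ steps. This gives $w^0,\dots,w^J$ and corresponding values $\eta_0,\dots,\eta_{J-1}$.

Any three of the numbers $2\eta_j$ are the squared sides of a triangle with no obtuse angle and with circumradius less than 1. Such a triangle can be inscribed in the unit sphere of $\mathbb R^3$ with one vertex prescribed. Hence we can choose unit vectors $e^j\in\mathbb R^3$ such that $\langle e^j,e^{j+1}\rangle=1-\eta_j$, and such that $e^j$ equals a fixed vector whenever 3 divides $j$.

Put $\zeta^j=\Gamma e^j$, where $\Gamma$ is an independent $p\times3$ standard normal matrix. Define $\xi^j$ from $w^j$ and $\zeta^j$ as above. Every triple $(Y,\xi^j,\xi^{j+1})$ has the law of $(Y,\xi,\xi')$, and $\zeta^J=\zeta^0$.

With probability at least $3/4$, every coordinate is refreshed at some step. Given this event, $w^0$ and $w^J$ are independent $N(0,I_n)$ vectors, independent of $(\mu,W,N,\Gamma)$. Therefore

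$$P\{\rho(Y,\mu-\xi^J)\le\rho(Y,\mu-\xi^0)\}\ge3/8 .$$

When this inequality between the scores holds, at least one of the $J$ steps fails to increase the criterion. The required probability is thus at least $3/(8J)$, which exceeds $3/n$ by (1). □

### 5.2. The observations that do not jump

We take the true mean to be $\beta=\mu-\xi-\kappa D$. The event in Lemma 10 is then $Y\in F(\beta,D)$. For $i\in A$,

$$Y_i-\beta=(G_i-\bar G_A)+M,\qquad M=\bar G_A-\bar G+\xi+\kappa D, \tag{6}$$

where $\bar G_A$ is the average over $A$. For a true normal sample, $M$ would have length about $(p/m)^{1/2}$ and would be nearly orthogonal to $D$. The value of $\eta$ was chosen to reproduce this.

LEMMA 11. *If $p\ge s$, then with probability at least $1-1/n$,*

$$a^2\|W\|^2\le\frac1{2n},\qquad|S|\le3\delta n,\qquad|D|^2\ge c\delta\gamma,$$

$$|\langle M,D\rangle|\le C\delta|D|,\qquad\big||M|-\sqrt{p/m}\big|\le C\delta .$$

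*Here $\|W\|$ is the operator norm.*

PROOF. See Appendix A. □

PROOF OF PROPOSITION 9. Take $\mu$ uniform on a large ball. By Lemmas 7, 10 and 11, there is a fixed $\beta$ for which the following event $E$ has probability at least $1/n$: the sample $(\beta+W_i+\xi+\kappa D)_{i\le n}$ lies in $F(\beta,D)$, and the conclusions of Lemma 11 hold.

*Step 1: making the weights in $A$ normal.* Given $S$ and the pairs $(w_i,w_i')$ for $i\in S$, the weights $w_i$ with $i\in A$ are independent. Their common density is proportional to $\phi h$, where $h(x)=\min\{1,e^{-\delta x-\delta^2/2}\}$. Since $0\le1-h(x)\le\delta(|x|+\delta)$, its ratio to $\phi$ has second moment $1+O(\delta^2)$.

Replace this conditional law by the standard normal. By (1) and (2), the event $E$ still has probability at least $e^{-Cn\delta^2}$.

Let $W_A$ and $W_S$ be the submatrices with the indicated rows. The vectors $w_A$ and $N$ enter the construction only through $V=aW_A^Tw_A+BN$. When $a^2\|W\|^2\le1/(2n)$, the conditional law of $V$, given $W$, the jumps, $\zeta$ and $\zeta'$, is now

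$$N\Big(0,\ \Big(\frac I{2n}-a^2W_S^TW_S\Big)_+\Big).$$

Give $V$ this conditional law for every $W$. Doing so does not change the probability of $E$.

Given $S$, the matrix $W_S$ and the vector $\bar G_A-\bar G$ are functions of $(G_i)_{i\in S}$ and $\bar G_A$. By (5) and (6), the pair $(M,D)$ is therefore independent of the deviations $(G_i-\bar G_A)_{i\in A}$. Its law is also invariant under simultaneous orthogonal transformations of $M$ and $D$.

Consequently

$$M=\alpha D/|D|+rU,$$

where, given $(S,D,\alpha,r)$, the vector $U$ is uniform on the unit sphere of $D^\perp$. Fix values of $(S,D,\alpha,r)$ at which $E$ has conditional probability at least $e^{-Cn\delta^2}$. These values satisfy

$$|S|\le3\delta n,\qquad|D|^2\ge c\delta\gamma,\qquad|\alpha|+\big|r-\sqrt{p/m}\big|\le C\delta. \tag{7}$$

*Step 2: discarding one more observation.* Remove one index from $A$ to obtain $A'$. Let $F'$ be the set of subsamples indexed by $A'$ that can be completed to a member of $F(\beta,D)$. Write $P_{\alpha,r}$ for the law of the subsample given by (6). We have shown that $P_{\alpha,r}(F')\ge e^{-Cn\delta^2}$.

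Given $U$, the mean of this subsample is $N(\beta+M,\sigma^2I_p)$, where $\sigma^2=1/(m-1)-1/m$. The deviations from that mean are independent of it, and their law does not involve $(\alpha,r)$. So if $(\alpha',r')$ lies within distance $\sigma$ of $(\alpha,r)$, inequality (2) gives

$$P_{\alpha',r'}(F')\ge P_{\alpha,r}(F')^2/e .$$

Under $P_\beta$, the law of the subsample is a mixture of the laws $P_{\alpha',r'}$. In this mixture, $\sqrt m\,\alpha'$ is standard normal and $\sqrt m\,r'$ is an independent $\chi_{p-1}$ variable.

The $\chi_{p-1}$ density has mode $x_0=\sqrt{p-2}$. Its logarithm has second derivative at most $-1$ everywhere and at least $-5$ on $[x_0/2,\infty)$. On that interval the density is therefore at least $(2\pi)^{-1/2}e^{-5(x-x_0)^2/2}$. By (7), the values of $\sqrt m\,r'$ that we need lie within $C\delta\sqrt n$ of $x_0$. They belong to the interval because $n\delta^2\le c_0^2p$.

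Since $m\sigma^2\ge1/n$, the disc of radius $\sigma$ about $(\alpha,r)$ has mixing probability at least $n^{-1}e^{-Cn\delta^2}$. It follows from (1) that

$$P_\beta\{(X_i)_{i\in A'}\in F'\}\ge e^{-Cn\delta^2}.$$

At most $3\delta n+1\le s/3$ indices lie outside $A'$. Hence $(\beta,D)$ is vulnerable. □

PROOF OF THEOREM 4. If $p<s$, then $\Lambda=p/(n\varepsilon^2)$ and $\varepsilon\gamma\le\varepsilon^2$. Proposition 8 then gives a vulnerable pair with $|D|\ge cR$.

If $p\ge s$, then $\Lambda=1/\varepsilon$ and $\varepsilon^2\log(p/s)\le\varepsilon\gamma$. Thus $R^2\le\varepsilon^2\log(e+\Lambda)+2\varepsilon\gamma$, and one of Propositions 8 and 9 gives such a pair. In both cases Lemma 6 finishes the proof. □

## 6. Efficient criteria that attain the bound

Efficiency played no part in the lower bound. We now show that it can be had at no further cost in order, in a strong sense for $p\le n$ and in a pointwise sense for $p>n$.

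Both constructions begin by changing as few observations as possible to make the sample look typical. The sets involved are semialgebraic, so the nearest typical sample can be selected measurably. Neither construction uses the value of $\varepsilon$.

### 6.1. Dimension at most the sample size

For a sample $x$ and a unit vector $v$, let $S_k(x,v)$ be the sum of the $k$ largest values of $\langle x_i-\bar x,v\rangle$. Its expectation $\mu_k$ under the model depends on neither $\beta$ nor $v$. The usual bound for a maximum of normal variables gives $\mu_k\le k\{2\log(en/k)\}^{1/2}$.

Put $r=\sqrt p+3\sqrt L$. Call $x$ *regular* if

$$|S_k(x,v)-\mu_k|\le r\sqrt k\qquad\text{for all }k\le n\text{ and all unit }v. \tag{8}$$

Let $T(y)$ be the mean of a regular sample nearest to $y$, and define $\rho^*(y,\beta)=|T(y)-\beta|^2$. The upper inequality in (8) is a form of the resilience condition of Steinhardt, Charikar and Valiant (2018). Adding the lower inequality produces the correct logarithm.

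THEOREM 12. *Let Assumption 2 hold and let $p\le n$. With $P_\beta$-probability at least $1-n^{-2}$, we have $T(X)=\bar X$, and $|T(y)-\bar X|\le CR$ whenever $\operatorname{dist}(X,y)\le s$. Moreover, $\operatorname{Res}(\rho^*)\le CR$.*

On this event, with uncontaminated data, $\rho^*$ yields the maximum likelihood estimate in every submodel, and differences of $n\rho^*$ are the likelihood ratio statistics. With contaminated data, the estimate in any closed convex submodel is within $CR$ of the uncontaminated maximum likelihood estimate.

PROOF. We use the following inequalities of Gordon (1985). Let $G$ be an $n\times p$ standard normal matrix and let $K\subset\mathbb R^n$ be a finite set of vectors of length at most $\ell$. Put $h(v)=\max_{u\in K}\langle u,Gv\rangle$. Then the maximum and the minimum of $h$ over unit vectors both have expectations within $\ell\sqrt p$ of $Eh(v)$.

Both extremes are $\ell$-Lipschitz functions of $G$. Take $K$ to be the centered indicators of the sets of size $k$, with $\ell=\sqrt k$. Gaussian concentration and a union bound over $k$ show that $X$ is regular with probability at least $1-2n^{-7/2}$. In that case $T(X)=\bar X$.

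Suppose $X$ is regular, and let $x$ be a regular sample nearest to $y$. Then $\operatorname{dist}(x,X)\le2s$. Project both samples on the direction $v$ of $\bar x-\bar X$. Let $z_{(j)}$ and $z'_{(j)}$ be the ordered projections of $X$ and $x$, respectively.

Fix $k$ with $4s\le k\le n/4$, and trim $k$ values from each end. For either sample, the trimmed mean differs from the mean by

$$\frac{|S_k(\cdot,v)-S_k(\cdot,-v)|}{n-2k}\le\frac{4r\sqrt k}{n}.$$

Since $z'_{(j)}\le z_{(j+2s)}$, the trimmed mean of $z'$ exceeds that of $z$ by at most

$$\frac{2s}{n-2k}\big(z_{(n-k+2s)}-z_{(k+1)}\big)\le4\varepsilon\,\frac{S_j(X,v)+S_j(X,-v)}{j},\qquad j=k-2s\ge k/2 .$$

Using (8) and $s\le k$, we obtain

$$|\bar x-\bar X|\le C\Big\{\frac{r\sqrt k}n+\varepsilon\sqrt{\log(en/k)}\Big\}.$$

Choose $k=\max\{4s,\min(\lfloor n/4\rfloor,\lceil s^2/r^2\rceil)\}$. The bound becomes

$$C\Big\{r\sqrt{\varepsilon/n}+\varepsilon\sqrt{\log\big(e+r^2/(n\varepsilon^2)\big)}\Big\},$$

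which is at most $CR$ because $L\le n\varepsilon^2$ and $p\le n$.

Finally, if $\beta'=\beta+\Delta v$ can be forced, with $|v|=1$ and $\Delta>0$, then on the same event $\Delta\le2\langle\bar X-\beta,v\rangle+CR$. Since $n^{-1/2}\le R$, the bound on the resolution follows. □

### 6.2. Dimension above the sample size

Let $W_x$ be the matrix with rows $x_i-\bar x$, and let $\Pi=I_n-\mathbf 1\mathbf 1^T/n$. Given $y$, select a nearest sample $x$ satisfying

$$\|W_xW_x^T-p\Pi\|\le8\sqrt{np}. \tag{9}$$

The quantities $\ell_i(\beta)=|x_i-\beta|^2-|x_i-\bar x|^2$ are twice the individual log likelihood ratios of $\bar x$ against $\beta$. Their mean is $|\bar x-\beta|^2$. Let $f(\beta)$ be their robust center, defined by

$$\sum_i\arctan\frac{\ell_i(\beta)-f(\beta)}{\sigma}=0,\qquad\sigma=K\sqrt{p/n},$$

where $K$ is a large absolute constant. Define $\rho^\circ(y,\beta)$ to be the number nearest to $|\bar x-\beta|^2$ in the interval $f(\beta)\pm K\sigma\sqrt{L/n}$.

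THEOREM 13. *Let Assumption 2 hold and let $p>n$. Then $\operatorname{Res}(\rho^\circ)\le C(\varepsilon\gamma)^{1/2}$. For each fixed $\beta'$ with $|\beta'-\beta|\le\sqrt{p/n}$,*

$$P_\beta\{\rho^\circ(X,\beta')=|\bar X-\beta'|^2\}\ge1-n^{-2}.$$

PROOF. See Appendix B. □

## 7. Concluding remarks

### 7.1. What counts as surprising

In Lindsay's account, whether an observation is surprising depends on the sample size. It also depends on the dimension in which it is judged. A procedure built for one line looks in one direction, while a distance that must serve all lines has to tolerate what normal samples do in their most extreme direction. For $p\le n$, that tolerance already leaves room to agree exactly with the likelihood on typical data. At the level of rates, the whole price is due to the use of one distance.

### 7.2. Scope

The least favorable submodel depends on the criterion. The theorems do not prevent a criterion from working well on a restricted collection of submodels, such as sparse vectors in a known basis. Nor do they cover a criterion that is retuned for each submodel.

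The replacements are allowed to depend on the sample. We have not determined the rate under independent contamination, for $\varepsilon$ below the range of Assumption 2, or for regression and log-linear models. The criteria of Section 6 involve a combinatorial search, and no claim is made about computing them quickly.

## APPENDIX A

**Proof of Lemma 11.** We use a fixed finite number of estimates, each valid with probability at least $1-n^{-2}$. Note that $L\le n\delta\le p$. The bound on $\|W\|$ follows from $P\{\|W\|>\sqrt n+\sqrt p+t\}\le e^{-t^2/2}$.

Each of the variables

$$1_{\{i\in S\}},\quad w_i1_{\{i\in S\}},\quad b_i,\quad g_i^2,\quad w_ig_i,\quad w_i'g_i$$

has $j$th absolute moment at most $\delta C^jj!$ for $j\ge1$. By Bernstein's inequality, its sum over $i$ is within $O(\sqrt{n\delta L})$ of its mean. By (1) and (4), it follows that $|S|\le3\delta n$, that $b_*=\sum b_i$, and that $|g|^2+|b|^2=O(n\delta)$. Also $|w|^2=O(n)$ and $\sum w_i=O(\sqrt{nL})$, and likewise for $w'$. With $\Pi$ the centering matrix, we therefore have

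$$w^T\Pi g=\tfrac12n\lambda+O(\sqrt{n\delta L}),\qquad w^T\Pi\mathbf 1_S=O(n\delta),\qquad\mathbf 1_S^T\Pi b=\frac mn\,b_* . \tag{10}$$

For vectors $u,u'$ independent of $W$, a second application of Bernstein's inequality gives

$$\langle W^Tu,W^Tu'\rangle=p\,u^T\Pi u'+O(|u||u'|\sqrt{pL}). \tag{11}$$

Put $\tau=(\delta apL/n)^{1/2}$. We will repeatedly use $an\le1$, $a^2np\le1$ and $\eta=O(an\delta)$. By (5), $\langle\xi,D\rangle$ is the sum of four terms.

1. By (10) and (11),
$$a^2\langle W^Tw,W^Tg\rangle=\tfrac12a^2np\lambda+O\big(a^2p\sqrt{n\delta L}+a^2n\sqrt{\delta pL}\big)=\tfrac12a^2np\lambda+O(\tau).$$

2. Write $\zeta-\zeta'=\eta\zeta-\sqrt{2\eta-\eta^2}\,\zeta''$, with $\zeta''$ an independent standard normal vector. Then
$$\frac{\langle\zeta,\zeta-\zeta'\rangle}{2n}=\frac{\eta p}{2n}+O\Big(\frac{\sqrt{\eta pL}}n\Big)=\frac{\eta p}{2n}+O(\tau).$$

3. Given $(W,w,w')$, the term $\langle BN+\zeta/\sqrt{2n},\,aW^Tg\rangle$ is centered normal. Its variance is at most $a^2|W^Tg|^2/n=O(a^2\delta p)$, so the term is $O(\tau)$.

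4. Given $(W,w,w',N)$, the term $\langle aW^Tw+BN,\,\zeta-\zeta'\rangle/\sqrt{2n}$ is centered normal. Since $|aW^Tw+BN|^2=O(p/n)$, its variance is $O(\eta p/n^2)$, so this term is also $O(\tau)$.

By the definition of $\eta$, the two main terms add up to

$$Q=\frac{ap\,b_*}{(1+2\kappa)n},\qquad c\delta\gamma\le Q\le C\delta\gamma .$$

The same calculation with primed and unprimed variables interchanged applies to $\langle\xi',D\rangle$. Hence

$$\langle\xi,D\rangle=Q+O(\tau),\qquad\langle\xi',D\rangle=-Q+O(\tau),\qquad|D|^2=2Q+O(\tau).$$

Since $p\ge s$, we have $\gamma\ge\varepsilon$, and (1) gives $\tau\le Cc_0\delta\gamma$. For small $c_0$, it follows that $|D|^2$ has exact order $\delta\gamma$.

Next put $Z=\bar G-\bar G_A=W^T\mathbf 1_S/m$, so that $M=\xi-Z+\kappa D$. Given the chain, $Z$ is $N(0,(1/m-1/n)I_p)$. By (5), (10) and (11),

$$\langle Z,D\rangle=\frac{ap\,b_*}n+O\Big(a\delta\sqrt{pL}+\frac{\sqrt{\delta\eta pL}}n\Big)=(1+2\kappa)Q+O(\tau).$$

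The main terms in $\langle M,D\rangle$ therefore cancel, and

$$|\langle M,D\rangle|\le C\tau\le C\sqrt{L/n}\,|D|\le C\delta|D| .$$

It remains to consider $|M|$. When $W$ satisfies the norm bound, $\xi$ is conditionally $N(0,I_p/n)$ given $W$. Thus

$$|\xi|^2+|Z|^2=p/m+O(\sqrt{pL}/n).$$

Apply (10) and (11) to the component $aW^Tw$ of $\xi$, and a conditional normal bound to the remainder. This gives $\langle\xi,Z\rangle=O(\delta\gamma+\sqrt{pL}/n)$. The terms of $|M|^2$ involving $D$ are $O(\delta\gamma)$.

Altogether $|M|^2=p/m+O(\delta\sqrt{p/n})$. Dividing the error by $|M|+\sqrt{p/m}$ completes the proof. □

## APPENDIX B

**Proof of Theorem 13.** Write $\psi=\arctan$. Until $K$ is fixed below, the constants $C$ do not depend on it. We take $C_0\ge K$, so that the half-width of the interval defining $\rho^\circ$ is at most $\varepsilon\sigma$.

The singular values of an $(n-1)\times p$ standard normal matrix lie within $2\sqrt n$ of $\sqrt p$ with probability at least $1-2e^{-n/2}$ [Davidson and Szarek (2001)]. Hence $X$ satisfies (9) with at least this probability. We use the representation $X_i-\beta=G_i-\bar G+\xi$, where the $G_i$ are independent standard normal vectors and $\xi\sim N(0,I_p/n)$ is independent of them.

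*Agreement with the likelihood.* Except with probability $e^{-2p}$, we have $|\xi|\le3\sqrt{p/n}$. Given such a $\xi$, and with $x=X$, the variables $\{\ell_i(\beta')-|\bar X-\beta'|^2\}/\sigma$ have the form $\alpha(g_i-\bar g)$. Here the $g_i$ are independent standard normal variables and $\alpha\le8/K\le1$.

For $|t|\le1$, Jensen's inequality gives $E\psi'(\alpha g_1-t)\ge1/3$. By Hoeffding's inequality, the root of $\sum\psi(\alpha g_i-t)=0$ is $O(\sqrt{L/n})$ with probability at least $1-n^{-3}$. The same holds for $\bar g$. For large $K$, this proves the second assertion.

*Preliminary bounds.* Fix $\beta'=\beta+\Delta v$ with $|v|=1$. Put $z_i=\langle X_i-\beta,v\rangle$ and $u_i=2\langle G_i,\xi\rangle/\sigma$. With probability at least $3/4$, the sample $X$ satisfies (9) and

$$\frac1n\sum z_i^2\le C,\qquad\frac1n\sum u_i^2\le\frac C{K^2},\qquad\sup_{|t|\le2}\Big|\frac1n\sum\psi'(u_i+t)z_i\Big|\le\frac C{\sqrt n}. \tag{12}$$

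The first two bounds follow from Markov's inequality. In the third, replacing $z_i$ by $\langle G_i,v\rangle$ costs $O(n^{-1/2})$ in expectation. Let $h$ be $\psi'$ or $\psi''$. Given $\xi$, the variables $h(u_i+t)\langle G_i,v\rangle$ are independent and have second moment at most 1. Their mean is at most $|\langle v,\xi\rangle|/|\xi|$ in absolute value, and this ratio has mean square $1/p\le1/n$. Their average therefore has expected absolute value $O(n^{-1/2})$. Bounding the supremum by the value at $t=0$ plus the integral of the absolute derivative, and applying Markov's inequality, gives (12).

*The scores at the true value.* Work on this event, and let $\operatorname{dist}(X,y)\le s$. Then $x$ and $X$ agree on a set $A$ whose complement $S$ has at most $2s$ elements. Write $\bar X_A$ for their common mean over $A$. We have

$$\bar x-\bar X_A=W_x^T\mathbf 1_S/|A|,\qquad\bar X-\bar X_A=W_X^T\mathbf 1_S/|A| .$$

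The vector $\Pi\mathbf 1_S$ is constant on $A$. By (9), applied to both samples, the vector $(\langle X_i,\bar x-\bar X\rangle)_{i\in A}$ differs from a constant vector by at most $C\sqrt{\varepsilon p}$ in Euclidean norm.

Now $\ell_i(\beta)$ equals $2\langle x_i,\bar x-\beta\rangle$ plus a term that does not depend on $i$. So for some $t$, the residuals $r_i=\{\ell_i(\beta)-f(\beta)\}/\sigma$ satisfy

$$r_i=u_i+t+e_i\quad(i\in A),\qquad\frac1n\sum_Ae_i^2\le\frac{C\varepsilon}{K^2}.$$

All but a fraction $2\varepsilon+C/K^2$ of the indices lie in $A$ and have $|u_i+e_i|\le1$. Since $\sum\psi(r_i)=0$, this forces $|t|\le2$ when $K$ is large and $\varepsilon$ is small. Those indices then have $|r_i|\le3$. By (12) and the Cauchy–Schwarz inequality,

$$\frac1n\sum_A\psi'(r_i)\ge\frac1{20},\qquad\Big|\frac1n\sum_A\psi'(r_i)z_i\Big|\le C\sqrt\varepsilon. \tag{13}$$

*The comparison.* Put

$$\Psi=\frac1n\sum_i\psi\Big(\frac{\ell_i(\beta')-f(\beta)}\sigma\Big).$$

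If $\Psi>2\varepsilon$, then $f(\beta')>f(\beta)+2\varepsilon\sigma$, because $\psi$ is increasing and 1-Lipschitz. In that case $\rho^\circ(y,\beta')>\rho^\circ(y,\beta)$.

For $i\in A$, the argument of $\psi$ in $\Psi$ is $r_i+(\Delta^2-2\Delta z_i)/\sigma$. Taylor's formula, (12) and (13) give

$$\Psi\ge\frac{\Delta^2}{20\sigma}-\frac{C\Delta\sqrt\varepsilon}\sigma-\frac{C(\Delta^4+\Delta^2)}{\sigma^2}-2\pi\varepsilon .$$

Recall that $\sigma\ge K$. For a small absolute constant $c_1$ and large $K$, this shows that $\Psi>2\varepsilon$ whenever $C\varepsilon\sigma\le\Delta^2\le c_1\sigma$.

If instead $\Delta^2>c_1\sigma$, then $z_i\le\Delta/4$ for all but a fraction $C/(c_1K)$ of the indices. Each $i\in A$ with $|r_i|\le3$ and $z_i\le\Delta/4$ contributes at least $\psi(r_i)+c_1/40$ to the sum. Every other index contributes at least $\psi(r_i)-\pi$. Choosing $K$ large, and then $C_0$ large, again gives $\Psi>2\varepsilon$.

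Thus a point $\beta'$ with $\Delta^2\ge C\varepsilon\sigma$ can be forced with probability at most $1/4$. Since $\sigma=K\gamma$, the theorem follows. □
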